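# On Learning Pattern Languages with Memoryless Edit Distance Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher who answers an edit distance correction query replaces a wrong string with a nearest correct one. Kinber showed that pattern languages can be learned efficiently from such a teacher, provided that no correction is ever repeated, and Tîrnăucă conjectured that this proviso is indispensable. We show that it is not: with Kinber's lexicographic rule for ties and no ban on repetitions, a pattern with $k$ variables is identified by $k+2$ queries. We then let the teacher break ties arbitrarily. If an insertion costs more than two substitutions, every pattern of length $n$ is learned with $O(n\log n)$ queries. For any positive edit costs, including unit costs, a randomized learner needs time $2^{\rho}\,\mathrm{poly}(n)$, where $\rho$ is the largest number of repeated variables occurring in the scope of one variable. A deterministic learner needs polynomial time if the alphabet has at least $k$ letters. All results concern non-erasing patterns over at least two letters. The case of unrestricted patterns with unit costs, arbitrary ties and a fixed finite alphabet remains open.

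**Keywords:** query learning, correction query, edit distance, pattern language.

## 1 Introduction

Correction queries were introduced into Angluin's query model [2,3] to describe a teacher who repairs the learner's mistakes instead of merely rejecting them [4]. The hope was that such feedback could replace equivalence queries. Two main forms have been studied. The answer to a *prefix correction query* (PCQ) is the smallest continuation that turns the query into a correct string [4]. The answer to an *edit distance correction query* (EDCQ) is a correct string nearest to the query [5].

The pattern languages of Angluin [1] are a natural test of this hope. Learning them takes exponentially many queries even when membership, equivalence and subset queries are all available [3]. Tîrnăucă and Knuutila [15] showed that linearly many PCQs suffice. Kinber [10] gave a polynomial algorithm based on edit distance, but his teacher has a memory: it returns the nearest string *among those that have not appeared before*. Remaining ties are settled by preferring the length of the query, and then lexicographically.

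In her comparison of the different types of corrections, Tîrnăucă [14] conjectured that the ban on repetitions is mandatory, and that ordinary EDCQs do not suffice for pattern languages. This is a question about efficiency, since without a time bound membership queries are enough [15]. The difficulty is that a memoryless teacher may keep returning strings that the learner can already account for, and there can be exponentially many of these at a single length.

In this paper we give four algorithms that learn from a memoryless teacher. The first is very simple, and shows that the ban can be removed from Kinber's model (Theorem 1). It relies on the lexicographic rule, so the main part of the paper deals with teachers that break ties as they please. There we prove the following.

- All pattern languages are learnable in deterministic polynomial time when an insertion costs more than twice as much as a substitution (Theorem 2).
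- For any positive costs, a pattern is learnable in randomized polynomial time if the scope of each variable meets only logarithmically many repeated variables. The total number of variables, repeated or not, is unrestricted (Theorem 3).
- For any positive costs, a pattern is learnable in deterministic polynomial time if it has no more variables than there are letters (Theorem 4).

These results do not decide the strongest reading of the conjecture, in which the costs are all 1, the alphabet is finite and fixed, the teacher is adversarial and the pattern is arbitrary.

Reading a pattern off its shortest strings goes back to Lange and Wiehagen [11], and locating variables by altering a known example goes back to Marron [12]. The new task here is to force the teacher to reveal useful shortest strings. Recovery of finite point sets from nearest-neighbour queries has been studied by Prabhu and Woodruff [13]; see also Black and So [7]. In our setting the target is infinite, and even its shortest strings can be too numerous to list. As usual, only the learner's time is counted. Computing the edit distance to a pattern language is itself a hard problem [1,9].

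Section 2 fixes the notation. Section 3 treats the lexicographic teacher and Section 4 arbitrary teachers. Section 5 describes what remains open.

## 2 Preliminaries

Let $\Sigma$ be an ordered alphabet with at least two letters. Throughout, $a$ is its first letter and $b$ is another fixed letter. The empty string is $\lambda$. For a string $u$, we write $u[i]$ for its $i$th letter, $u[i..j]$ for the factor from position $i$ to position $j$, and $|u|_c$ for the number of occurrences of the letter $c$. A *subsequence* of $u$ is obtained by removing any of its letters. For strings of equal length, $\mathrm{Ham}(u,v)$ is the number of positions in which they differ.

An *alignment* of a string $q$ with a string $v$ pairs some positions of $q$ with equally many positions of $v$, preserving their order. A pair of different letters is a *substitution*, an unpaired letter of $v$ is an *insertion*, and an unpaired letter of $q$ is a *deletion*. These have fixed positive costs $c_s$, $c_i$ and $c_d$. The *edit distance* $d(q,v)$ is the least total cost of an alignment [16]. The distance used in [5,10,14] has *unit costs*, that is, $c_s=c_i=c_d=1$.

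### 2.1 Pattern Languages

A *pattern* $\pi$ is a non-empty string of letters, called *constants*, and variables. Its language $L(\pi)$ consists of the strings obtained by replacing each variable with a non-empty string, the same at all its occurrences. We identify patterns that differ only in the names of their variables. The target pattern is always $\pi$, its length is $n$, and its number of variables is $k$.

Let $S(\pi)$ be the set of shortest strings of $L(\pi)$. They have length $n$, and arise by replacing each variable with one letter. We write $\pi(c)$ for the string in which all variables are replaced with $c$. Every string of $L(\pi)$ has a subsequence in $S(\pi)$: keep only the first letter of the image of each variable.

A variable is *repeated* if it occurs at least twice. Its *scope* is the interval from its first position to its last. For a repeated variable $y$, count the distinct repeated variables that occur in the scope of $y$, including $y$. Let $\rho(\pi)$ be the largest of these counts, or 0 if no variable is repeated.

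Thus $\rho(\pi)$ never exceeds the number of repeated variables, and it can be much smaller. For instance, $\rho\le3$ for all patterns of the form $x_1\,x_2x_1\,x_3x_2\cdots x_kx_{k-1}\,x_k$. This remains true after inserting any constants and any new variables that occur once.

### 2.2 Learning Model

The learner is told neither $n$ nor $k$. It submits a string $q$ and receives a string $v\in L(\pi)$ minimizing $d(q,v)$. We identify the answer Yes with $v=q$, so an EDCQ also answers a membership query.

An *arbitrary teacher* may choose any nearest string, and its choice may depend on the entire past dialogue. A teacher is *lexicographic* if it returns the lexicographically first nearest string whenever all nearest strings have the same length. Kinber's teacher without the ban on repetitions is lexicographic. So is a teacher that uses the lex-length order.

The following two lemmas hold for all costs and all teachers.

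**Lemma 1.** *If $q$ is a subsequence of a string in $S(\pi)$, then the strings of $L(\pi)$ nearest to $q$ are exactly the strings in $S(\pi)$ that have $q$ as a subsequence.*

*Proof.* An alignment of $q$ with $v\in L(\pi)$ has at least $|v|-|q|\ge n-|q|$ insertions. Hence $d(q,v)\ge c_i(n-|q|)$. Equality holds exactly when $|v|=n$ and some alignment has no substitutions or deletions. □

**Lemma 2.** *The number $n$, the strings $\pi(a)$ and $\pi(b)$, and the constants of $\pi$ with their positions can be found with $O(\log(n+1))$ queries.*

*Proof.* The answer to $\lambda$ has length $n$. Let $c\in\{a,b\}$ and $0\le j\le n$. By Lemma 1, the answer to $c^j$ has length $n$ and at least $j$ occurrences of $c$ if and only if $j\le|\pi(c)|_c$. Binary search finds the largest such $j$, and the answer for that value must be $\pi(c)$. The constant positions are those where $\pi(a)$ and $\pi(b)$ agree. □

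The remaining task is to decide which variable positions carry the same variable.

## 3 Learning with a Lexicographic Teacher

When a lexicographic teacher must put the letter $b$ in a new variable, it chooses the variable whose first occurrence comes latest. The learner can therefore collect the variables from right to left.

**Theorem 1.** *With a lexicographic teacher and any positive edit costs, every pattern with $k$ variables is learned in deterministic polynomial time with at most $k+2$ EDCQs.*

*Proof.* By Lemma 1, the answer to $\lambda$ is the lexicographically first string of $S(\pi)$, namely $u=\pi(a)$.

Name the variables $x_1,\dots,x_k$ in order of first occurrence. Suppose that the positions of $x_{i+1},\dots,x_k$ are known, and that there are $m$ such positions. Initially $i=k$ and $m=0$. The learner submits $b^j$, where
$$j=|u|_b+m+1.$$

Assume $i\ge1$. Replacing $x_1,\dots,x_{i-1}$ with $a$ and the other variables with $b$ gives a shortest string with at least $j$ letters $b$. By Lemma 1, the answer $v$ is the lexicographically first shortest string with at least $j$ letters $b$. It must therefore also assign $a$ to $x_1,\dots,x_{i-1}$. The constants and the known variables supply at most $j-1$ letters $b$, so $v$ assigns $b$ to $x_i$. Outside the known positions, $u$ and $v$ thus differ exactly at the positions of $x_i$.

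If $i=0$, no shortest string has $j$ letters $b$. The answer is then longer than $n$ or has fewer than $j$ letters $b$, and the learner stops. The positions not yet assigned are constants and are copied from $u$. □

So the ban on repeated corrections is not needed in the model of [10].

## 4 Learning with an Arbitrary Teacher

An arbitrary teacher may answer $b^j$ with $\pi(b)$ whenever $j\le|\pi(b)|_b$, which defeats the preceding algorithm. We now need queries for which *every* nearest string is informative.

### 4.1 Learning When Insertions Are Expensive

In this subsection we assume $c_i>2c_s$. For $0\le t\le n$, put
$$q_t=a^tb^{n-t},\qquad H_t=\min_{u\in S(\pi)}\mathrm{Ham}(q_t,u).$$
For a general query, one insertion can save many substitutions by shifting a long factor. The string $q_t$ changes letter at most once, and this limits the saving.

**Lemma 3.** *Every cheapest alignment of $q_t$ with a string of $L(\pi)$ has no insertions and no deletions. In particular, its cost is $c_sH_t$, and the answer to $q_t$ is a shortest string at Hamming distance $H_t$ from $q_t$.*

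*Proof.* Take such an alignment with $v\in L(\pi)$, and let it have $\alpha$ substitutions and $\beta$ insertions. Write $v=v_1v_2$, where letters of $v_1$ are paired only with letters of $a^t$, and letters of $v_2$ only with letters of $b^{n-t}$. Choose a subsequence $u\in S(\pi)$ of $v$, split it accordingly as $u=u_1u_2$, and put $t'=|u_1|$.

Each letter of $u_1$ other than $a$, and each letter of $u_2$ other than $b$, is substituted or inserted. Hence
$$\mathrm{Ham}(q_{t'},u)\le\alpha+\beta.$$
Moreover, $t'\le|v_1|\le t+\beta$ and $n-t'\le|v_2|\le n-t+\beta$. So $|t-t'|\le\beta$, and
$$H_t\le\mathrm{Ham}(q_t,u)\le\alpha+2\beta.$$
The alignment therefore costs at least
$$c_s\alpha+c_i\beta\ \ge\ c_sH_t+(c_i-2c_s)\beta.$$
Since the cost $c_sH_t$ is attainable, $\beta=0$. As $|v|\ge n$, there are no deletions either. □

Suppose a variable $y$ occurs at positions $p_1<\dots<p_m$. Its *lower* and *upper medians* are
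$$y^-=p_{\lceil m/2\rceil},\qquad y^+=p_{\lfloor m/2\rfloor+1}.$$
Both are positions of $y$, and $y^-\le y^+$. We shall find a median of $y$ starting from any position of $y$.

Let $q_{t,i}$ be $q_t$ with its $i$th letter changed from $a$ to $b$ or from $b$ to $a$. We say that *the test $(t,i)$ succeeds* if the answer to $q_{t,i}$ has length $n$ and Hamming distance $H_t-1$ from $q_{t,i}$.

**Lemma 4.** *Let $i$ be a position of the variable $y$. For every teacher, the test $(t,i)$ succeeds if and only if*
$$i\le t<y^+\qquad\text{or}\qquad y^-\le t<i.\tag{1}$$

*Proof.* The Hamming distance from $q_t$ to a shortest string is minimized separately for each variable. Suppose $j$ of the $m$ occurrences of $y$ lie in $[1,t]$. Assigning $a$ to $y$ gives $m-j$ mismatches, assigning $b$ gives $j$, and any other letter gives $m$.

Thus $b$ is optimal exactly when $j\le m/2$, that is, when $t<y^+$. Likewise, $a$ is optimal exactly when $t\ge y^-$. Condition (1) is therefore equivalent to the existence of $u\in S(\pi)$ with
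$$\mathrm{Ham}(q_t,u)=H_t\qquad\text{and}\qquad u[i]=q_{t,i}[i].\tag{2}$$

Suppose the test succeeds with answer $v$. Changing the $i$th letter of the query back must raise the Hamming distance from $H_t-1$ to at least $H_t$. Hence $v$ satisfies (2).

Conversely, suppose some $u$ satisfies (2). Then the answer $v$ has an alignment with $q_{t,i}$ of cost at most $c_s(H_t-1)$. The same pairing aligns $q_t$ with $v$ at cost at most $c_sH_t$. By Lemma 3, it has no insertions or deletions. So $|v|=n$ and $\mathrm{Ham}(q_{t,i},v)\le H_t-1$. Equality holds because $\mathrm{Ham}(q_t,v)\ge H_t$. □

**Algorithm 1.** Learning a pattern when $c_i>2c_s$

1. Find $n$ and the constants by Lemma 2.
2. Submit $q_0,\dots,q_n$ and compute $H_0,\dots,H_n$ from the answers.
3. For each variable position $i$:
   - find by binary search the least $t\in[i,n]$ for which the test $(t,i)$ fails, and join $i$ to $t$ by an edge;
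   - find by binary search the least $t\in[0,i-1]$ for which the test $(t,i)$ succeeds, if there is one, and join $i$ to $t$.
4. Output the pattern that has the constants found in step 1 and one variable for each connected component.

**Theorem 2.** *If $c_i>2c_s$, then Algorithm 1 learns every pattern of length $n$ from an arbitrary teacher, with $O(n\log(n+1))$ EDCQs and in time $O(n^2\log(n+1))$.*

*Proof.* Step 2 is correct by Lemma 3. Let $i$ be a position of $y$. By Lemma 4, the outcome of the test is monotone in $t$ on each of the two ranges searched. The first search returns $\max(i,y^+)$. The second returns $y^-$ if $y^-<i$, and nothing otherwise.

Every edge therefore joins positions of the same variable. Each position of $y$ not exceeding $y^+$ is joined to $y^+$, and this includes $y^-$. Each later position is joined to $y^-$. Hence the positions of $y$ form exactly one component.

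There are at most $2n$ binary searches. Each test uses one query of length $n$ and inspects at most $n+1$ letters of the answer. □

The algorithm does not need to know the costs, and its bounds do not depend on $c_i-2c_s$ or on $c_d$.

### 4.2 Learning with Arbitrary Edit Costs

We now allow any positive costs, in particular unit costs. The aim is to find a subsequence of an unknown shortest string that is not a subsequence of any shortest string already accounted for. Lemma 1 then forces the teacher to reveal something new.

Variables that occur once can generate exponentially many shortest strings, so we represent them by holes. A *partial word* is a string over $\{a,b,\diamond\}$. A position holding a letter *accepts* that letter. A position holding $\diamond$ is a *hole* and accepts both letters. A string $z\in\{a,b\}^*$ *fits* a partial word if its letters are accepted at an increasing sequence of positions.

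**Lemma 5.** *Let $\mathcal D$ be a set of $N\ge1$ partial words of length $\ell\ge1$, all with the same holes. From a uniformly random member of $\mathcal D$, one can generate in polynomial time a random string $z$ of length at most $3\ell$ with the following property. For every partial word $x\notin\mathcal D$ with the same length and holes,*
$$\Pr[\,z\text{ fits }x\text{ and fits no member of }\mathcal D\,]\ \ge\ \frac1{2N(\ell+1)^6}.$$

The number of supersequences of a given length of a string depends only on the length of that string [8]. The corresponding statement for subsequences is false. The proof restores it by counting subsequences together with a division into blocks, a count suggested by Björner's work on the Möbius function of the subword order [6].

*Proof.* A *block sequence* of size $t$ is a list $(c_1,m_1),\dots,(c_t,m_t)$ with $c_j\in\{a,b\}$ and $m_j\ge1$. It *spells* the string $c_1^{m_1}\cdots c_t^{m_t}$. Consecutive blocks may have the same letter. A block sequence fits a partial word if the string it spells does.

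A *marking* of a partial word $s$, of size $t$, consists of positions $e_1<\dots<e_t$ and letters $c_1,\dots,c_t$ such that $e_j$ accepts $c_j$. Put $e_0=0$, and let $m_j$ be the number of positions in $(e_{j-1},e_j]$ that accept $c_j$. This turns a marking into a block sequence that fits $s$.

The correspondence is a bijection between the markings of $s$ and the block sequences that fit $s$. Its inverse embeds the spelled string as far to the left as possible and marks the last position of each block.

*Counting markings.* Let $h$ be the number of holes. A marking has *type* $(i,j)$ if it marks $i$ holes and $j$ other positions. The number of markings of this type is $F(i)G(j)$, where
$$F(i)=2^i\binom hi,\qquad G(j)=\binom{\ell-h}{j}.$$
This number is the same for $x$ and for every member of $\mathcal D$. Put
$$A_t=\max_{i+j=t}F(i)G(j).$$

We have $F(0)=G(0)=1$. The ratios $F(i+1)/F(i)$ decrease with $i$, and the ratios $G(j+1)/G(j)$ decrease with $j$. Merge these two lists in non-increasing order. Suppose the first $t$ entries contain $i_t$ ratios of $F$ and $j_t$ ratios of $G$. Then $F(i_t)G(j_t)$ is the product of the $t$ largest ratios, so it equals $A_t$. Passing from $t$ to $t+1$ increases exactly one of $i_t,j_t$ by one.

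*A chain of markings of $x$.* This chain is used only in the analysis. Independently and uniformly, choose an order of the holes, an order of the other positions, and a letter for each hole. Mark the first $i_t$ holes and the first $j_t$ other positions of $x$, and let $B_t$ be the resulting block sequence. By the bijection, $B_t$ is uniformly distributed over $A_t$ different sequences, all of which fit $x$.

The sequence $B_0$ is empty and fits every member of $\mathcal D$. The sequence $B_\ell$ spells $x$ with its holes filled. It fits no member of $\mathcal D$, since each member differs from $x$ at a position that is not a hole. Consequently, there is a fixed $t<\ell$ such that, with probability at least $1/\ell$,
$$B_t\text{ fits some member of }\mathcal D\quad\text{and}\quad B_{t+1}\text{ fits none}.\tag{3}$$
Let $\mathcal G$ be the set of values taken by $B_t$ when (3) holds. Then $|\mathcal G|\ge A_t/\ell$.

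Adding one mark inserts one block and may change the length of the next block. All other blocks stay the same. Hence, for each $B\in\mathcal G$, some modification of this kind produces a sequence that fits $x$ and no member of $\mathcal D$.

*Generating $z$.* Given a uniformly random $s\in\mathcal D$, choose a type uniformly, and then a uniformly random marking of $s$ of that type. Form its block sequence. Next choose uniformly a place in this sequence, a letter $c$, and two numbers $m,m'\in[1,\ell]$. Insert $(c,m)$ at that place and, if a block follows, change its length to $m'$. Let $z$ be the string spelled by the result. Its length is at most $3\ell$.

Each $B\in\mathcal G$ comes from a marking of size $t$ of some member of $\mathcal D$. There are at most $(\ell+1)^2$ types, and each type of size $t$ has at most $A_t$ markings. So $B$ is produced, before the modification, with probability at least $1/(N(\ell+1)^2A_t)$. It has $t+1\le\ell$ places, so a suitable modification is chosen with probability at least $1/(2\ell^3)$. Summing over $\mathcal G$ gives a success probability of at least
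$$\frac{A_t}{\ell}\cdot\frac1{N(\ell+1)^2A_t}\cdot\frac1{2\ell^3}\ \ge\ \frac1{2N(\ell+1)^6}.\qquad\square$$

We apply Lemma 5 inside the scope of one variable. Let $u=\pi(a)$. A variable position $i$ carries a variable that occurs once if and only if changing $u[i]$ to $b$ gives a string of $L(\pi)$. These positions can thus be found with at most $n$ queries. Let $R$ be the set of the other variable positions.

The learner maintains a partition of $R$ into *classes*, initially one class. To *refine by* $v\in S(\pi)$ means to split every class according to the letters of $v$. This never separates two positions of the same variable.

For an interval $J=[e,f]$ with endpoints in $R$, define a set $\mathcal D_J$ of partial words as follows. Start from the positions in $J$, keep the constants $a$ and $b$, and remove all other constants. Put holes at the variables that occur once. Finally, give each class that meets $J$ one of the letters $a,b$, in all possible ways. If $J$ meets $r$ classes, then $|\mathcal D_J|=2^r$, and a uniformly random member is easy to generate.

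To *probe* $J$, generate $z$ from $\mathcal D_J$ by Lemma 5 and submit
$$u[1..e-1]\;z\;u[f+1..n].$$

Let $y$ be a repeated variable with scope $J$, and let $C$ be the class containing its positions. Call $y$ *resolved* if its positions are exactly $C\cap J$. A resolved variable stays resolved under further refinement.

**Lemma 6.** *Suppose $y$ is not resolved and its scope $J$ meets at most $r$ classes. With probability at least*
$$p_r=\frac1{2^{r+1}(n+1)^6},$$
*a probe of $J$ is a query for which every permitted answer belongs to $S(\pi)$ and splits a class.*

*Proof.* Form a partial word $x$ on $J$ as above, but put $b$ at the positions of $y$ and $a$ at all other positions in $R\cap J$. Since $y$ is not resolved, $x\notin\mathcal D_J$. By Lemma 5, with probability at least $p_r$ the string $z$ fits $x$ and no member of $\mathcal D_J$. Assume this happens.

Assign $b$ to $y$, fill the holes in $J$ as required by $z$, and assign $a$ to all other variables. The resulting shortest string agrees with $u$ outside $J$, so it has the query as a subsequence. By Lemma 1, every answer $v$ belongs to $S(\pi)$ and has the query as a subsequence.

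In the query, $e-1$ letters precede $z$ and $n-f$ letters follow it. Since $|v|=n$, the string $z$ must be a subsequence of $v[e..f]$.

Suppose $v$ were constant on every class. Give a class the letter $b$ if $v$ does, and the letter $a$ otherwise. This defines a member of $\mathcal D_J$ that $z$ fits, a contradiction. □

**Algorithm 2.** Learning a pattern with error probability at most $\delta$

1. Find $n$, $u=\pi(a)$, the constants, and the variables that occur once. If $R$ is empty, output the pattern. Otherwise start with the single class $R$.
2. For $r=1,2,\dots$:
   - **(a)** Perform $n$ *rounds*. In each round, probe every interval that has its endpoints in $R$ and meets at most $r$ classes, independently $\lceil p_r^{-1}\ln(n^2/\delta)\rceil$ times. At the end of the round, refine by all answers of length $n$.
   - **(b)** For every class $C$ and interval $J$, submit $u$ with the letters at $C\cap J$ changed to $b$. Then refine by all these strings that belong to $L(\pi)$.
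   - **(c)** If $[\min C,\max C]$ meets at most $r$ classes for every class $C$, give each class its own variable, output the resulting pattern, and halt.

**Theorem 3.** *Let the edit costs be any positive numbers, let the teacher be arbitrary, and let $0<\delta<1/2$. With probability at least $1-\delta$, Algorithm 2 outputs $\pi$ after*
$$O\big(2^{\rho(\pi)}\,n^9\log(n/\delta)\big)$$
*EDCQs, spending polynomial time on each. No bound on $\rho(\pi)$ has to be supplied.*

*Proof.* The condition in (c) always holds for $r=n$, so there are at most $n^2$ rounds in total.

Call a round *bad* if it splits no class although, at its start, the scope of some unresolved variable meets at most $r$ classes. By Lemma 6, conditionally on the past, a round is bad with probability at most $\delta/n^2$. With probability at least $1-\delta$, no round is bad. Assume this from now on.

We claim that after step (b), every repeated variable whose scope meets at most $r$ classes forms a class by itself.

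To see this, note that at most $n-1$ of the $n$ rounds in step (a) can split a class. Consider a round that splits none. At its start the partition was no finer than it is after (b), so the scope of the variable met at most $r$ classes then too. The round was not bad, so the variable was already resolved. It is still resolved at the start of (b). That step therefore submits the string that assigns $b$ to this variable and $a$ to all others. Refining by this string makes the variable a class, which proves the claim.

Suppose the algorithm halts. Every repeated variable lies in some class $C$, and its scope is contained in $[\min C,\max C]$. By the condition in (c) and the claim, it forms a class by itself. The output is therefore $\pi$.

Finally, suppose the algorithm reaches $r=\rho(\pi)$. The number of classes meeting a scope is at most the number of repeated variables occurring there, so the claim applies to every repeated variable. The classes are then exactly these variables, and the condition in (c) holds.

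Stage $r$ uses $O(2^rn^9\log(n/\delta))$ queries. Summing over $r\le\rho(\pi)$ gives the stated bound. Every query has length at most $3n$, and at most $n+1$ letters of each answer are read. □

**Corollary 1.** *For every constant $\gamma$, the patterns with $\rho(\pi)\le\gamma\log(|\pi|+1)$ are learnable in randomized polynomial time, with bounded error, from unit-cost EDCQs and an arbitrary teacher.*

### 4.3 Learning over Large Alphabets

If there are enough letters, the learner can force the teacher to use a different letter for every variable.

**Theorem 4.** *For any positive edit costs and an arbitrary teacher, the patterns with $k\le|\Sigma|$ variables are learnable in deterministic polynomial time with $O((k+1)n)$ EDCQs. Over an infinite alphabet, this covers all patterns.*

*Proof.* Find the constants by Lemma 2. Maintain a string $u\in S(\pi)$, initially $\pi(a)$. Let $\Gamma$ be the set of letters at its variable positions. For each letter of $\Gamma$, choose one variable position holding it as a *representative*.

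If $\Gamma=\Sigma$, stop. Otherwise choose $c\notin\Gamma$. For each variable position $i$ that is not a representative, form a query by changing $u[i]$ to $c$ and removing all variable positions except $i$ and the representatives. If some answer has length $n$ and has its query as a subsequence, take it as the new $u$ and repeat. If there is no such answer, stop.

Each letter of $\Gamma\cup\{c\}$ occurs in the query once more than among the constants. In an accepted answer it must therefore occur at a variable position. So $|\Gamma|$ increases at every repetition.

If $|\Gamma|<k$, then $\Gamma\ne\Sigma$ and some variable has no representative. Changing that variable to $c$ shows that one of the queries is a subsequence of a shortest string. By Lemma 1, the algorithm does not stop. It therefore ends with $|\Gamma|=k$. At that point, two variable positions carry the same variable exactly when they carry the same letter in $u$. □

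### 4.4 The Global Picture

Table 1 collects the results. In every row the teacher is free to repeat its corrections.

**Table 1.** Learning non-erasing patterns of length $n\ge2$ with $k$ variables, for $|\Sigma|\ge2$

| Teacher | Edit costs | Patterns | Learner | Queries |
|---|---|---|---|---|
| lexicographic | any positive | all | deterministic | $k+2$ |
| arbitrary | $c_i>2c_s$ | all | deterministic | $O(n\log n)$ |
| arbitrary | any positive | all | randomized, error $\delta$ | $O(2^{\rho(\pi)}n^9\log(n/\delta))$ |
| arbitrary | any positive | $k\le\lvert\Sigma\rvert$ | deterministic | $O((k+1)n)$ |

In the first two settings, edit distance corrections alone learn in polynomial time a class for which membership and equivalence queries together require exponential time [3].

## 5 Concluding Remarks

We have not determined whether all pattern languages over a fixed finite alphabet belong to the class *PolEditCorQ* of [14], with unit costs and arbitrary ties. Our results restrict the form that a superpolynomial lower bound on the number of queries could take. It would have to use the teacher's freedom in breaking ties and the low cost of insertions. Its patterns would need more variables than letters. If it is to hold for randomized learners, they would also need scopes that meet more than logarithmically many repeated variables.

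The constant 2 in Lemma 3 cannot be lowered. For $\pi=baax$ and $q_2=aabb$ we have $H_2=2$, while $baabb\in L(\pi)$ is reached by one insertion. Extending Theorem 2 to unit costs would thus require a different argument.

## References

1. Angluin, D.: Finding patterns common to a set of strings. Journal of Computer and System Sciences 21(1), 46–62 (1980)
2. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
3. Angluin, D.: Queries and concept learning. Machine Learning 2(4), 319–342 (1988)
4. Becerra-Bonache, L., Dediu, A.H., Tîrnăucă, C.: Learning DFA from correction and equivalence queries. In: ICGI 2006. LNCS (LNAI), vol. 4201, pp. 281–292. Springer, Heidelberg (2006)
5. Becerra-Bonache, L., de la Higuera, C., Janodet, J.C., Tantini, F.: Learning balls of strings from edit corrections. Journal of Machine Learning Research 9, 1841–1870 (2008)
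6. Björner, A.: The Möbius function of subword order. In: Invariant Theory and Tableaux. IMA Volumes in Mathematics and its Applications, vol. 19, pp. 118–124. Springer, New York (1990)
7. Black, H., So, G.: Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352 (2026)
8. Chvátal, V., Sankoff, D.: Longest common subsequences of two random sequences. Journal of Applied Probability 12(2), 306–315 (1975)
9. Gawrychowski, P., Manea, F., Siemer, S.: Matching patterns with variables under edit distance. arXiv:2207.07477 (2022)
10. Kinber, E.: On learning regular expressions and patterns via membership and correction queries. In: ICGI 2008. LNCS (LNAI), vol. 5278, pp. 125–138. Springer, Heidelberg (2008)
11. Lange, S., Wiehagen, R.: Polynomial-time inference of arbitrary pattern languages. New Generation Computing 8(4), 361–370 (1991)
12. Marron, A.: Learning pattern languages from a single initial example and from queries. In: COLT 1988, pp. 345–358. Morgan Kaufmann (1988)
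13. Prabhu, M., Woodruff, D.: Learning multiple secrets in Mastermind. arXiv:2409.06453 (2024)
14. Tîrnăucă, C.: A note on the relationship between different types of correction queries. In: ICGI 2008. LNCS (LNAI), vol. 5278, pp. 213–223. Springer, Heidelberg (2008)
15. Tîrnăucă, C., Knuutila, T.: Polynomial time algorithms for learning k-reversible languages and pattern languages with correction queries. In: ALT 2007. LNCS (LNAI), vol. 4754, pp. 272–284. Springer, Heidelberg (2007)
16. Wagner, R.A., Fischer, M.J.: The string-to-string correction problem. Journal of the ACM 21(1), 168–173 (1974)
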